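# Competing nearest neighbors: How much of the Cover–Hart guarantee survives competition?

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest-neighbor classifier trained on i.i.d. data has at most twice the Bayes error in the limit. We ask what remains of this guarantee when several such classifiers compete for their data, in the model of Ginart, Zhang, Kwon and Zou (2021). There, a user is $e^\alpha$ times more likely to give her datum to a correct predictor than to an incorrect one. For features with a density on $\mathbb R^d$ and finite $\alpha$, we prove that the error converges to a limit that does not depend on the seed data. We then determine the worst-case ratio of this limit to the error of a lone predictor, up to constant factors. It is $e^{\alpha/3}$ on the line, but only $(\alpha^d/\log\alpha)^{1/(d^2-1)}$ in dimension $d\ge2$. With perfectly informed users and any everywhere-positive label noise, the error of two competitors tends to $1/2$, while the accuracy their users experience tends to $1$.

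## 1 Introduction

When users choose among machine learning services, each service learns mostly from the users it already serves well. Ginart et al. (2021) modeled this feedback and showed that it makes predictors specialize and lose accuracy on the general population. The one-nearest-neighbor rule is one of their two main experimental examples.

Without competition, this rule has a classical guarantee: its limiting error is at most twice the Bayes error, in every dimension (Cover and Hart, 1967). What replaces the factor two under competition?

Ginart et al. give two lower bounds on the ratio between the errors with and without competition. Their Theorem 4.1 shows that the ratio can be infinite for perfectly informed users. It uses a noiseless two-point distribution, on which predictors with $s$ seed samples have limiting error $O(1/s)$. Their Theorem 4.2 treats finite $\alpha$ with a single feature value, where the rule reduces to a majority vote. That bound is below $1.01$ and tends rapidly to $1$ as $s$ grows. Both examples rest on an unlucky seed set, which suggests that enough seed data might remove the cost.

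Continuous features behave differently. The rule keeps moving to finer scales, and every scale gives the competitors a new chance to divide the labels between them.

**Contributions.** For binary labels and features with a density, we prove the following.

1. For finite $\alpha$, the limiting error is given by a Cover–Hart-type formula in which the seed size does not appear.
2. We locate, up to constants, the noise level at which competition becomes destructive. This gives matching upper and lower bounds on the worst-case cost of competition in every dimension.
3. With perfectly informed users and noisy labels, the probability that the predictors agree on a new user tends to zero.

## 2 Model for competing nearest-neighbor predictors

We use the model of Ginart et al. Let $\mathcal D$ be the law of $(X,Y)\in\mathbb R^d\times\{0,1\}$. Throughout, $X$ has a density $f$, and no smoothness is assumed. Put
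$$\eta(x)=\Pr(Y=1\mid X=x),\qquad \epsilon(x)=\min\{\eta(x),1-\eta(x)\}.$$
The Bayes error is $\mathbf E\,\epsilon(X)$.

There are $k\ge2$ predictors, each starting with $s\ge1$ i.i.d. seed samples. Each predicts the label of its nearest data point in Euclidean distance, with ties broken by order of arrival. In round $t$, a user $(x_t,y_t)\sim\mathcal D$ arrives and predictor $i$ outputs $\hat y_t^{(i)}$. The user picks a winner $w_t$ with
$$\Pr(w_t=i)\propto\exp\big(\alpha\mathbf 1\{\hat y_t^{(i)}=y_t\}\big),$$
and only the winner stores $(x_t,y_t)$. The parameter $\alpha\ge 0$ is the *information efficiency*. When $\alpha=\infty$, the user picks uniformly among the correct predictors, or among all predictors if none is correct.

Let $\mathcal R_t^k$ be the expected error on $\mathcal D$ in round $t$, averaged over the predictors. Let $\mathbb A_t=\Pr(\hat y_t^{(w_t)}=y_t)$ be the prediction quality for users. A lone predictor satisfies (Cover and Hart, 1967; Devroye et al., 1996, Chapter 5)
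$$\lim_{t\to\infty}\mathcal R_t^1=\mathbf E\big[2\epsilon(X)(1-\epsilon(X))\big].\tag{1}$$

The letters $c,C$ denote positive constants that depend only on $d$ and $k$ and may change from line to line.

## 3 Theoretical analysis

We state each result and explain it informally. The proofs are in Appendix A.

### 3.1 Cost of competition for predictors

**Theorem 3.1.** *Let $\alpha<\infty$. There is a function $\varphi_\alpha:[0,\frac12]\to[0,1]$, depending only on $d,k,\alpha$ and with $\varphi_\alpha(0)=0$, such that for every $\mathcal D$ and every seed size,*
$$\lim_{t\to\infty}\mathcal R_t^k=\mathbf E\big[\epsilon(X)+(1-2\epsilon(X))\,\varphi_\alpha(\epsilon(X))\big].$$

The number $\varphi_\alpha(\epsilon)$ is the limiting probability of predicting the minority label where the noise level is $\epsilon$. Formula (1) corresponds to $\varphi_0(\epsilon)=\epsilon$. The seeds are forgotten because, at some scale around almost every point, all early users happen to choose without regard to the predictions.

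Define the *critical noise level*
$$\epsilon_*(\alpha)=\begin{cases}e^{-\alpha/3},&d=1,\\[2pt] \big(\alpha^{-d}\log\alpha\big)^{1/(d^2-1)},&d\ge2.\end{cases}$$

**Theorem 3.2.** *Let $2\le\alpha<\infty$ and $0<\epsilon\le\frac12$.*

*(i) If $\epsilon\ge C\epsilon_*(\alpha)$, then $\varphi_\alpha(\epsilon)\ge c$.*

*(ii) If $d=1$, then $\varphi_\alpha(\epsilon)\le C\epsilon\sqrt{1+\epsilon e^\alpha}$.*

*(iii) If $d\ge2$ and $\epsilon\le c\,\epsilon_*(\alpha)$, then $\varphi_\alpha(\epsilon)\le C\epsilon$.*

To see where $\epsilon_*$ comes from, consider an island on which one predictor gives the minority label and another gives the majority label. Users on the island mostly confirm both predictions.

On the line, two adjacent minority points enclose such an island. One forms around a given location with probability about $\epsilon^2$ each time $t$ doubles. It is lost when a user who picks a wrong predictor lands in the surrounding gap, which has length about $1/(\epsilon t)$. This has probability about $e^{-\alpha}/\epsilon$ per doubling. The two rates balance when $\epsilon^3=e^{-\alpha}$.

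In higher dimensions the majority label flows around minority points, so only large islands last. The smallest lasting island covers about $\epsilon^{-d-1}$ users. Until it reaches that size, it needs a fence along its boundary, which involves about $\epsilon^{-(d+1)(d-1)/d}$ users. The chance of such a fence is exponentially small in this number, up to a logarithm. Comparing it with $e^{-\alpha}$ gives a threshold that is polynomial in $\alpha$.

Our main result follows from these bounds.

**Theorem 3.3.** *For $2\le\alpha<\infty$ and every seed size,*
$$\frac{c}{\epsilon_*(\alpha)}\le\sup_{\mathcal D}\lim_{t\to\infty}\frac{\mathcal R_t^k}{\mathcal R_t^1}\le\frac{C}{\epsilon_*(\alpha)},$$
*where the supremum is over distributions with a feature density and positive Bayes error.*

By (1), the same bounds hold with the Bayes error in the denominator. The Cover–Hart factor two therefore becomes $\Theta(e^{\alpha/3})$ on the line, $\Theta((\alpha^2/\log\alpha)^{1/3})$ in the plane, and $\Theta((\alpha^3/\log\alpha)^{1/8})$ in three dimensions.

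### 3.2 Prediction quality for perfectly informed users

**Theorem 3.4.** *Let $\alpha=\infty$ and suppose $\epsilon(X)>0$ almost surely. For every seed size, the probability that all predictors agree at $x_t$ tends to $0$. Consequently $\mathbb A_t\to1$ and*
$$\frac1k\le\liminf_{t\to\infty}\mathcal R_t^k\le\limsup_{t\to\infty}\mathcal R_t^k\le1-\frac1k.$$
*In particular, $\mathcal R_t^2\to\frac12$.*

In the limit the market offers both labels to almost every user, and the user's own information does all the work. Perfect service is then compatible with two predictors that are, on average, no better than a coin.

## 4 Discussion

**Related works.** The model and the error ratio are due to Ginart et al. (2021), whose Theorems 4.1 and 4.2 are the closest earlier results. Kwon et al. (2022) add data purchases. Dean et al. (2024) and Su and Dean (2024) study the convergence of parametric learners under user choice. Narang et al. (2026) construct instances on which gradient-trained learners reach arbitrarily poor population risk, and bound the risk when learners may query their peers. We know of no earlier limit formula or matching bounds for competing nearest-neighbor predictors.

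For a single learner, selective sampling can make nearest-neighbor rules inconsistent (Dasgupta, 2012), and a purpose-built sampler can push the error close to $1$ (Goetz and Tewari, 2019). Dasgupta and So (2024) prove consistency for broad classes of dependent, noiseless streams. In our setting nobody designs the selection: it is produced by the other learners.

Our process is related to Poissonian coloring, in which each new point copies the color of its nearest predecessor (Preater, 2009; Aldous, 2018). Lemma A.2 and the planting step adapt the shielding argument of Preater and of Basdevant et al. (2023, Lemma 2.1). We need its precise dependence on the density of the shielding points, which we obtain by path counting as in Kesten (1986). Lemma A.3 is a form of coupling from the past (Propp and Wilson, 1996). The proof of Theorem 3.2(iii) uses Whitney cubes and a large deviation bound similar in spirit to the face-to-face bounds of Chow and Zhang (2003).

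**Extensions, limitations and future works.** The results are asymptotic, and we report no experiments. Our constructions take very many rounds at low noise, so seed data may still help over practical horizons. We have not tracked how the constants depend on $d$ and $k$. That dependence, and rules that use several neighbors, remain open.

## Appendix A Mathematical Details

### A.1 Definitions

Write $\delta=e^{-\alpha}$, and let $B(r)$ be the closed ball of radius $r$ at the origin. A *$y$-user* or *$y$-point* is a user or stored point with label $y$.

**Marks.** Give each user i.i.d. standard Gumbel marks $G_1,\dots,G_k$, and let her maximize $G_i+\alpha\mathbf 1\{i\text{ is correct}\}$. This realizes the softmax rule (McFadden, 1974). For $\alpha=\infty$, take the limiting choice. Her *favorite* is $\arg\max_iG_i$, and a *$(y,i)$-user* has label $y$ and favorite $i$. We use three facts.

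- A user picks her favorite if it is correct. She never picks an incorrect predictor other than her favorite.
- A user is *loyal* if her top mark exceeds all the others by more than $\alpha$. She then always picks her favorite. The probability of being loyal to a given predictor is $1/(1+(k-1)e^\alpha)\ge\delta/k$.
- A user is *attentive* if $\max G_i-\min G_i<\alpha$, and *careless* otherwise. An attentive user picks a correct predictor whenever there is one. The probability of being careless is at most $k^2\delta$.

**Local model.** Fix $\epsilon\in[0,\frac12]$. Let $\Pi$ be a unit-intensity Poisson process of marked users on space-time $\mathbb R^d\times(0,\infty)$, each with label $0$ with probability $\epsilon$. Translations and the scalings $(x,t)\mapsto(\lambda x,\lambda^{-d}t)$ preserve both the law of $\Pi$ and the rules of the competition.

An *$R$-competition* uses the users of $\Pi$ inside $B(R)$. Outside $B(R)$ it has arbitrary fixed seed points, at least one per predictor, and arbitrary fixed marked users. There are finitely many of these up to any time.

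**Lemma A.1.** *Let the users of the original competition arrive at the times of a rate-one Poisson process. For almost every $x$ with $f(x)>0$, and every $R$, the following holds. Exchange the labels if $\eta(x)<\frac12$, and rescale by*
$$(y,t)\mapsto\big((nf(x))^{1/d}(y-x),\,t/n\big).$$
*The result can be coupled to agree up to time $2$, with probability tending to $1$ as $n\to\infty$, with an $R$-competition that has $\epsilon=\epsilon(x)$ and outside data independent of $\Pi$. The rescaled time of round $n$ tends to $1$ in probability.*

*Proof.* Take a Lebesgue point of $f$ and $f\eta$. The rescaled intensities of $0$-users and $1$-users converge in $L^1(B(R)\times(0,2])$ to $\epsilon$ and $1-\epsilon$. So the marked Poisson processes on this set converge in total variation. They are independent of the seeds and of the users outside $B(R)$, and the seeds avoid $B(R)$ with probability tending to $1$. The last claim is the law of large numbers. ∎

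### A.2 Proofs

#### A.2.1 Proof of Theorem 3.1

We first bound how fast outside influence can enter a ball. Fix at most $k$ *classes* of users of $\Pi$, defined by labels and marks, each of intensity at least $\gamma\in(0,1]$. For $K\ge2$ put
$$T=K\gamma^{-d-1},\qquad t_j=2^jT,\qquad r_j=\Big(1+\frac j{3d}\Big)2^{-j/d}\quad(j\ge0).$$
Then $r_0=1$. Since $1-2^{-1/d}\ge1/(2d)$, we have $r_j-r_{j+1}\ge r_j/(6d)$.

Call $(x,t)$ with $t\in(t_j,t_{j+1}]$ *safe* if some closed ball centered at $x$

- lies in $B(r_j)$,
- contains a member of each class who arrived during $(T/2,t)$, and
- contains no unsafe user who arrived during $(T,t)$.

A user is safe if her space-time position is safe. This is a recursion over arrivals. It involves only the users in $B(1)$ after time $T$ and the class members in $B(1)$ during $(T/2,T]$.

**Lemma A.2.** *For every $\zeta>0$ there is $K=K(d,k,\zeta)$ such that, with probability at least $1-\zeta$, all points of $\bigcup_{j\ge0}B(r_{j+1})\times(t_j,t_{j+1}]$ are safe.*

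*Proof.* We bound the probability that $j$ is the first index at which the claim fails. In that case $B(r_j)$ contains no unsafe user at time $t_j$.

Tile space by closed cubes of side $b$. Two cubes are *neighbors* if their distance is at most $D=\sqrt d\,b$. Each cube has $\Delta=\Delta(d)$ neighbors. Choose a constant $L$ with
$$\Delta\Big(ke^{-L}+\frac1{1+L}\Big)\le e^{-1},$$
and define $b$ by $\gamma b^dt_j/2=L$. A cube is *regular* if it receives a member of each class during $(t_j/2,t_j]$. Cubes are irregular independently, each with probability at most $ke^{-L}$.

Run an auxiliary infection from time $t_j$. Initially, the cubes meeting $\{|y|\ge r_j\}$ are infected. An irregular cube is infected as soon as a neighbor is. A regular cube is infected at the first arrival in it after a neighbor is infected.

We claim that if $(x,t)$ is unsafe and $t\in(t_j,t_{j+1}]$, then just before $t$ the cube of $x$ is infected or has an infected neighbor. The claim implies that an unsafe user's cube is infected by the time she arrives, so we may argue by induction over arrivals.

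Let $y$ be a point nearest to $x$ among the earlier unsafe users and the set $\{|y|\ge r_j\}$. Its cube is infected. If $|x-y|\le D$, we are done. Otherwise, since $(x,t)$ is unsafe, no regular cube lies in the open ball of radius $|x-y|$ about $x$. So the initial part of the segment from $x$ to $y$, of length $|x-y|-D$, is covered by a connected chain of irregular cubes. The last of these is within $D$ of the cube of $y$. The whole chain is therefore infected, which proves the claim.

Put
$$\rho_j=\frac{r_j}b=\Big(\frac K{2L}\Big)^{1/d}\,\frac{1+j/(3d)}\gamma.$$
For large $K$, failure at $j$ forces the infection to traverse, within time $t_j$, a self-avoiding path of $m=\lceil c\rho_j\rceil$ neighboring cubes inside $B(r_j)$. There are at most $(2\rho_j)^d\Delta^m$ such paths.

Along a fixed path the successive waiting times are independent. Each is zero for an irregular cube and exponential of rate $b^d$ for a regular one. Chernoff's bound with parameter $Lb^d$ shows that failure at $j$ has probability at most
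$$(2\rho_j)^d\exp\big(2L^2/\gamma-c\rho_j\big).$$
The sum over $j$ tends to $0$ as $K\to\infty$, uniformly in $\gamma\le1$. ∎

**Lemma A.3.** *Let $\alpha<\infty$. Almost surely, for every compact subset of $\mathbb R^d\times(0,\infty)$ there is $R_0$ such that all $R$-competitions with $R\ge R_0$ make the same predictions on that set.*

*Proof.* Apply Lemma A.2 with $\zeta=\frac12$, taking as class $i$ the users loyal to $i$. Let $\mathcal E$ be the event that its conclusion holds and that no non-loyal user arrives in $B(1)$ by time $T$. These two requirements are independent, so $\Pr(\mathcal E)>0$.

On $\mathcal E$, all $R$-competitions with $R\ge1$ agree at every safe point. Indeed, the ball witnessing safety contains a point of each predictor. Each earlier user in that ball is loyal or safe, so by induction she makes the same choice in all these competitions.

The scaling $(x,t)\mapsto(2x,2^{-d}t)$ is mixing for $\Pi$, because its iterates eventually move any compact subset of space-time off any other. Hence, almost surely, the copy of $\mathcal E$ enlarged by $2^m$ in space occurs for infinitely many $m>0$. If time $t$ lies in the $j$th time interval of this copy, then the safe region at time $t$ contains the ball of radius
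$$2^mr_{j+1}\ge\Big(1+\frac{j+1}{3d}\Big)\Big(\frac T{2t}\Big)^{1/d}.$$
As $m\to\infty$ we have $j\to\infty$, so these regions eventually cover any compact set. ∎

Lemma A.3 defines a *limit competition* on all of $\Pi$. It obeys the nearest-neighbor rule and is adapted to the arrivals. Its law is invariant under translations, scalings and permutations of the predictors.

Let $\varphi_\alpha(\epsilon)$ be the probability that a given predictor outputs $0$ at the origin at time $1$. This is a pointwise limit of continuous functions of $\epsilon$, and $\varphi_\alpha(0)=0$. The predictions at the origin are almost surely constant near time $1$.

Apply Lemma A.1, letting first $n\to\infty$ and then $R\to\infty$. For almost every $x$, the probability of predicting the minority label at $x$ in round $n$ tends to $\varphi_\alpha(\epsilon(x))$. The error at $x$ therefore tends to $\epsilon(x)+(1-2\epsilon(x))\varphi_\alpha(\epsilon(x))$. Bounded convergence finishes the proof. ∎

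#### A.2.2 Proof of Theorem 3.2(i)

Define
$$N(\epsilon)=\epsilon^{-(d-1/d)}\big(\log(1/\epsilon)\big)^{1/d}.$$
For $d\ge2$ and $\alpha\ge2$ we have $c\alpha\le N(\epsilon_*)\le C\alpha$, and $\epsilon N(\epsilon)$ is decreasing. So for $d\ge2$ it suffices to prove (i) when $\alpha\ge CN(\epsilon)$, and (iii) when $\alpha\le cN(\epsilon)$.

We begin with two steps that apply in every dimension.

**Planting.** Fix $\zeta\in(0,\frac14]$ and put $\tau=\min\{\frac12,\zeta/(2|B(10)|)\}$. Fix regions $U_1,V_1,\dots,U_m,V_m\subset B(3)$, each of volume at least $v$. Suppose $B(10)$ contains no data at time $\tau$. Planting *succeeds* if exactly $2m$ users arrive in $B(10)$ during $(\tau,1]$, they lie in these regions in the listed order, and the following hold:

- The first has label $0$. Call the predictor she picks $A$.
- The second has label $1$ and a favorite other than $A$. Call the predictor she picks $A'$.
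- The others are $(0,A)$-users in the $U_i$ and $(1,A')$-users in the $V_i$.

Points of $B(3)$ are closer to each other than to anything outside $B(10)$. After the first arrival, $A$ therefore predicts $0$ on $B(3)$, so $A'\ne A$. After the second, $A'$ predicts $1$ there, so all the remaining users pick their favorites. Given any past with $B(10)$ empty,
$$\Pr(\text{planting succeeds})\ge\epsilon^m(cv/m)^{2m}.\tag{2}$$

**Repetition.** An *attempt* is a planting, possibly followed by further requirements up to a time $T\ge1$. Suppose it succeeds with conditional probability at least $p$ whenever it starts with an empty ball. Run $n=\lceil2\log(1/\zeta)/p\rceil$ rescaled attempts on consecutive time intervals, the last ending at time $\frac14$. Take $R$ large enough that $B(R)$ contains all their balls.

Each attempt starts with an empty ball with probability at least $1-\zeta/2$. By Markov's inequality, at least half of them do so with probability at least $1-\zeta$. Thus some attempt succeeds with probability at least
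$$1-\zeta-(1-p)^{n/2}\ge1-2\zeta.$$
We then work in the units of the first successful attempt. In these units the original time interval $[\frac12,2]$ lies in $(T,2^JT]$, where
$$J=\lceil n\log_2(T/\tau)\rceil+3.\tag{3}$$

**Proposition A.4.** *Let $d\ge1$ and $\zeta\in(0,\frac14)$. There is $C_\zeta=C(d,k,\zeta)$ with the following property. Suppose $0<\epsilon\le\frac12$ and $C_\zeta N(\epsilon)\le\alpha\le\infty$. Then for all large $R$, in every $R$-competition, with probability at least $1-4\zeta$ some two predictors disagree at the origin throughout $[\frac12,2]$.*

*Proof.* We may assume that users are attentive with probability at least $\frac12$. Take $T$ from Lemma A.2 with $\gamma=\epsilon/(2k)$, and define $h\le1$ by $h^dT=\log(1/\epsilon)$.

Choose $m\le Ch^{1-d}$ points on the unit sphere so that every point of the sphere is within $h$ of one of them. Let $U_i=V_i$ be the ball of radius $h$ about the $i$th point. An attempt consists of this planting, followed by no arrivals in the shell $\{1<|x|\le1+2h\}$ during $(1,T]$. By (2), we can take $p$ with
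$$\log(1/p)\le C_\zeta\big(h^{1-d}\log(1/\epsilon)+hT\big)\le C_\zeta N(\epsilon).$$

Condition on which attempt is the first to succeed, and on $A,A'$. The arrivals in $B(1)$ after time $1$ are still Poisson. We require two further events.

First, the conclusion of Lemma A.2 holds for the two classes of attentive $(0,A)$-users and attentive $(1,A')$-users. This fails with probability at most $\zeta$.

Second, no careless user arrives in
$$\big(B(1)\times(1,T]\big)\cup\bigcup_{j<J}B(r_j)\times(t_j,t_{j+1}].$$
By (3), this set has volume at most $CT(J+1)^{d+1}\le e^{C_\zeta N(\epsilon)}$. So the second event fails with probability at most $\zeta$ once $\alpha/N(\epsilon)$ is large enough.

Assume both events hold. Take $x\in B(1)$ and $|y|>1+2h$, and let $z$ be a point where the segment $xy$ meets the unit sphere. Both $A$ and $A'$ have a planted point within distance $|x-z|+2h<|x-y|$ of $x$. Thus, until time $T$, data beyond the shell do not affect their predictions on $B(1)$.

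Where $A$ predicts $0$ and $A'$ predicts $1$, an attentive user cannot give a $1$ to $A$ or a $0$ to $A'$. So these predictions persist on $B(1)$ during $(1,T]$, and the class members there pick their favorites.

The same predictions hold at every safe point up to time $2^JT$, by induction over arrivals. Indeed, the witnessing ball contains a $0$-point of $A$ and a $1$-point of $A'$, but no $1$-point of $A$ and no $0$-point of $A'$. The origin is safe at all times after $T$, which proves the proposition. ∎

Take $\zeta=\frac18$ and let $R\to\infty$. By symmetry among the predictors, $\varphi_\alpha(\epsilon)\ge1/(2k)$. This proves (i) for $d\ge2$.

**The line.** To get the exponent $1/3$, we must exclude careless users from a smaller region. Assume $\delta\le c\epsilon^3$, with $c$ small.

Call $b'<a'<0<a<b$ a *seal* if

- $A$ has points at $a'$ and $a$, and only $0$-points in $[a',a]$, and
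- $A'$ has points at $b'$ and $b$, and only $1$-points in $[b',b]$.

On the inner interval $[a',a]$, $A$ predicts $0$ and $A'$ predicts $1$. A seal therefore persists as long as no careless user arrives in $[b',b]$ and no attentive $0$-user arrives in $[b',a']\cup[a,b]$.

Let an attempt be a planting alone, with regions $[1,2]$, $[2,3]$, $[-2,-1]$, $[-3,-2]$ and $\zeta=\frac14$. By (2), we can take $p=c\epsilon^2$. So with probability at least $\frac12$ some attempt creates a seal, and (3) gives $J\le C\epsilon^{-2}$. Condition on the first success. We must keep the origin sealed until time $2^J$.

Put $t_j=2^jK/\epsilon$, with $K$ a large constant. A *guard of generation $j$* is a pair of attentive users arriving during $(t_j,t_{j+1}]$: a $(0,A)$-user at $a>0$ and a $(1,A')$-user at $b>a$. We also require that no attentive $0$-user arrives in $[a,b]$ during $(t_{j+1},t_{j+2}]$.

A block of length $1/(\epsilon t_j)$ contains such a guard with probability at least $c$, independently of $K$. To see this, note that its left half receives an attentive $(0,A)$-user with probability at least $c$. Take the leftmost one, at $a$. With probability at least $c$, the interval $(a,a+1/t_j)$ then receives the required $(1,A')$-user and no later $0$-user up to time $t_{j+2}$.

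Set $x_{J+1}=0$. For $j=J,\dots,0$, scan consecutive blocks of length $1/(\epsilon t_j)$ to the right of $x_{j+1}$ until one contains a guard of generation $j$. Let $x_j$ be the right end of that block. Disjoint blocks are independent, so
$$\mathbf Ex_j\le C/(\epsilon t_j).$$
Define $x_j'$ in the same way on the negative half-line, measuring distance from the origin. Fix $K$ so that $x_0,x_0'\le1$ with probability at least $\frac12$. This event depends only on attentive users in $[-1,1]$. Independently, with probability at least $e^{-8K}$, no attentive $0$-user arrives in $\{1\le|x|\le3\}$ during $(1,t_1]$.

Finally, require that no careless user arrives in
$$\big([-3,3]\times(1,t_1]\big)\cup\bigcup_{j\le J}[-x_j',x_j]\times(t_{j+1},t_{j+2}].$$
This set is independent of the careless users and has expected area at most $C(J+1)/\epsilon\le C\epsilon^{-3}$. So all the requirements hold with probability at least $\frac12e^{-8K}-C\delta\epsilon^{-3}\ge c$.

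When they hold, the planted seal lasts until $t_1$. The guards of generation $0$ arrive in its inner interval, pick their favorites, and form a seal that lasts until $t_2$. Each later generation does the same inside the preceding seal. The origin stays sealed until $t_{J+2}\ge2^J$. Hence $\varphi_\alpha(\epsilon)\ge c$. ∎

#### A.2.3 Proof of Theorem 3.2(ii)

Work in the limit competition on the line and fix a predictor $A$. Its points at time $t$ cut the line into intervals. Let $\ell_t$ be the length of the interval containing the origin. Its *type* is $0$ or $1$ if both endpoints have that label, and $\mathrm m$ (mixed) otherwise.

The length $\ell_t$ lies between the corresponding gaps for all users and for the users loyal to $A$. So $\ell_t$ and $\log\ell_t$ are integrable. By scaling, the joint law of $t\ell_t$ and the type does not depend on $t$. By translation invariance, the origin is uniform in its interval given the length and the endpoint labels. Put
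$$z_\sigma=\mathbf E[t\ell_t;\text{ type }\sigma]=\int_1^e\mathbf E[\ell_t;\text{ type }\sigma]\,dt.$$
During $[1,e]$, the expected numbers of entries into and exits from each type are equal. We derive three inequalities.

*Shrinking.* Scaling gives $\mathbf E\log\ell_1-\mathbf E\log\ell_e=1$. An interval of type $1$ accepts all $(1,A)$-users, who arrive in it at rate at least $\ell_t/(2k)$. On average, each lowers $\log\ell_t$ by $\int_0^12y\log(1/y)\,dy=\frac12$. Hence $z_1\le4k$.

*Type 1.* Exits occur at rate at most $\epsilon\ell_t$. Suppose the interval is mixed, with the origin at distance $y\ell_t$ from its $0$-end and $y>\frac12$. A $(1,A)$-user between the midpoint and the origin picks $A$ and produces type $1$. Since $\int_{1/2}^1(y-\frac12)\,dy=\frac18$, we get $z_{\mathrm m}/(16k)\le\epsilon z_1$.

*Type 0.* An entry needs a $0$-user in a mixed interval. Every loyal $(1,A)$-user in the interval causes an exit. Hence $\delta z_0/(2k)\le\epsilon z_{\mathrm m}$.

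Together these give $z_{\mathrm m}+z_0\le C\epsilon(1+\epsilon/\delta)$. Also, $\mathbf E[1/\ell_1;\text{ type}\ne1]$ is the mean number per unit length of intervals with a $0$-endpoint, which is at most $2\epsilon$. By Cauchy–Schwarz,
$$\varphi_\alpha(\epsilon)\le\Pr(\text{type}\ne1)\le\sqrt{2\epsilon(z_{\mathrm m}+z_0)}\le C\epsilon\sqrt{1+\epsilon/\delta}.\qquad∎$$

#### A.2.4 Proof of Theorem 3.2(iii)

Let $d\ge2$ and $2\le\alpha\le cN(\epsilon)$. We may assume that $\epsilon$ is below a small constant, since otherwise the claim is trivial. Work in the limit competition and fix a predictor $A$.

The plan is to compare two probabilities at each scale. If the $1$-points of $A$ are widespread, they cease to be so with probability at most $Ce^{-cN(\epsilon)}$. If they are not, then at most scales they recover with probability at least $c\delta$.

Let $\kappa,\kappa'\le1$ be small constants, chosen in Step 4. The constants in Steps 1–3 do not depend on them. Put $u=\kappa/(2^d\epsilon)$, and call the time interval $(u,2^du]$ the *window*. Let $\Omega$ be the set of locations of all $0$-users up to the end of the window. It is a Poisson process of intensity $\kappa$.

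A *recruit* is a non-loyal $(1,A)$-user. Since $\alpha\ge2$, recruits have intensity $\nu\ge1/(4k)$.

**Step 1: cells.** Call the closed unit cubes of the integer lattice *boxes*. Starting from the boxes, repeatedly split every cube $Q$ with $\operatorname{dist}(Q,\Omega)\le3\operatorname{diam}Q$ into $2^d$ equal cubes. The cubes that are never split are *cells*. Write $\ell(Q)$ for the side length.

A cell is *occupied* if it contains a $1$-point of $A$. It is *exposed* if it is unoccupied and touches an occupied cell.

During the window, $A$ predicts $1$ on all occupied and exposed cells. Indeed, let $Q$ meet an occupied cell $Q'$ at $z$, and put $D=\operatorname{dist}(z,\Omega)$. Both diameters are less than $D/3$. So each $x\in Q$ is at distance less than $2D/3$ from a $1$-point of $A$, and more than $2D/3$ from $\Omega$.

Let $\sigma_Q\ge u$ be the first time $Q$ is occupied or exposed, capped at $2^du$. Let $\xi_Q$ be $\nu\ell(Q)^d$ times the wait after $\sigma_Q$ for the next recruit in $Q$. Then, within the window,
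$$Q\text{ is exposed for a time of at most }\xi_Q/(\nu\ell(Q)^d).\tag{4}$$

Let $\mathcal G$ be generated by all non-recruits and by the recruits up to time $u$. Given $\mathcal G$, the $\xi_Q$ are independent standard exponentials. This follows from Meyer's time-change theorem (Daley and Vere-Jones, 2003, Section 7.4). It states that counting processes with no common jumps and with continuous unbounded compensators become independent unit-rate Poisson processes when each is timed by its compensator. We apply it to the counts of recruits in $Q$ after the stopping time $\sigma_Q$, for any finite set of cells.

**Step 2: crossing a box.** For a box $H$, let $M_H$ be one plus the number of points of $\Omega$ within distance $3\sqrt d$ of $H$. At each dyadic size, $H$ contains at most $CM_H$ split cubes and at most $CM_H$ cells.

For $0<v\le\frac12$, let $h_H(v)$ be the largest power of $2$ not exceeding $c_0v^{1/d}M_H^{-1/(d-1)}$, where $c_0$ is a small constant. Call a cell in $H$ *large* if its side is at least $h_H(v)$, and put
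$$W_H(v)=\sum_{\text{large }Q\subset H}\frac{\xi_Q}{\ell(Q)},\qquad W_H=W_H(\tfrac12).$$
Summing over sizes gives
$$\sum_{\text{large }Q\subset H}\frac1{\ell(Q)}\le\frac{CM_H}{h_H(v)},\qquad\text{and hence}\qquad\mathbf E\,W_H(v)^2\le Cv^{-2/d}.\tag{5}$$

Let $P$ be a box, or the union of two boxes that share a face. Suppose that at some time the occupied volume in $P$ is at least $\frac12$ and the unoccupied volume is at least $v$.

The part of a box $H$ outside its large cells consists of at most $CM_H$ cubes of side $h_H(v)$. These cubes have total volume at most $Cc_0^dv$ and total surface area at most $Cc_0^{d-1}v^{1-1/d}$. So for small $c_0$, the union $U$ of the large unoccupied cells in $P$ has volume at least $v/2$.

By the relative isoperimetric inequality, the boundary of $U$ in the interior of $P$ has area at least
$$c\min\{|U|,|P\setminus U|\}^{1-1/d}\ge cv^{1-1/d}.$$
For small $c_0$, the small cubes account for at most half of this lower bound. The rest of the boundary lies on faces of large exposed cells. Therefore
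$$\sum_{\text{large exposed }Q\subset P}\ell(Q)^{d-1}\ge cv^{1-1/d}.$$
Integrate over time and use (4). The time that $P$ spends in this condition during the window is at most
$$Cv^{-(1-1/d)}\sum_{H\subset P}W_H(v).\tag{6}$$

Call a box *captured* when at least half of its volume is occupied. Let $T_H\ge u$ be its capture time, capped at $2^du$. By (6), boxes that share a face satisfy
$$|T_H-T_{H'}|\le C(W_H+W_{H'}).\tag{7}$$

**Step 3: tails.** With $h=h_H(\frac12)$, (5) gives
$$\mathbf E[e^{hW_H/2}\mid\Omega]=\prod_{\text{large }Q\subset H}\Big(1-\frac h{2\ell(Q)}\Big)^{-1}\le e^{CM_H}.$$
The variable $M_H-1$ is Poisson with bounded mean. So for large $m$,
$$\Pr(W_H>w)\le e^{-cm\log m}+\exp\big(Cm-cwm^{-1/(d-1)}\big).$$
Choose $m=(w/\log w)^{1-1/d}$. This yields
$$\Pr(W_H>w)\le Ce^{-cw\beta(w)},\qquad\text{where }\beta(w)=\Big(\frac{\log(e+w)}{e+w}\Big)^{1/d}.$$

Let $Y_H=\min\{W_H,u\}$. Since $\beta(w)$ decreases and $w\beta(w)$ increases, $\beta(u)Y_H\le W_H\beta(W_H)$. The inequality $e^x\le1+xe^x$ then gives $\mathbf Ee^{c\beta(u)Y_H}\le e^{C\beta(u)}$.

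The boxes split into a bounded number of families within which the $W_H$ are independent. By Hölder's and Markov's inequalities, every fixed finite set $\mathcal S$ of boxes satisfies
$$\Pr\Big(\sum_{H\in\mathcal S}Y_H\ge x\Big)\le\exp\big(-\beta(u)(cx-C|\mathcal S|)\big).\tag{8}$$

**Step 4: one window.** Let $n$ be an even integer in $[\kappa'u/2,\kappa'u]$, and put $\Lambda=[-n,n]^d$ and $\theta=2^{-d-1}$. Call the window *good* if, at its end, at most a fraction $\theta$ of the boxes of $\Lambda$ contain no $1$-point of $A$. Earlier windows are rescaled copies of this one. The preceding window is $(2^{-d}u,u]$, with boxes of side $2$ and region $2\Lambda$.

Each point of $\Omega$ causes at most $C$ boxes to split. So for small $\kappa$, a Poisson tail bound gives
$$\Pr\big(\text{more than a fraction }\theta/2\text{ of the boxes of }\Lambda\text{ are split}\big)\le e^{-cn^d}.\tag{9}$$

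*Spreading.* Call the window *fast* if $\sum W_H<c_1u$ along every axis-parallel row of boxes of $\Lambda$. Any two boxes are joined by $d$ row segments. So by (7) we can fix $c_1\le1$ such that, in a fast window, any two capture times in $\Lambda$ differ by at most $u$. If a row has $\sum W_H\ge c_1u$, it also has $\sum Y_H\ge c_1u$. For small $\kappa'$, (8) therefore gives
$$\Pr(\text{not fast})\le Cn^{d-1}e^{-cu\beta(u)}\le C\epsilon.\tag{10}$$

*Persistence.* Suppose the preceding window is good and the event in (9) does not occur. At least half of the $n^d$ preceding boxes inside $\Lambda$ contain a $1$-point of $A$. Hence at least a fraction $\theta$ of the current boxes do. An unsplit box is a single cell, so at least a fraction $\theta/2$ are captured at time $u$.

If the current window is not good, more than a fraction $\theta$ of the boxes remain uncaptured throughout it. Apply the relative isoperimetric inequality in $\Lambda$. At each time in $(u,2u]$, at least $cn^{d-1}$ faces separate a captured box from an uncaptured one. Integrating over time and using (7) gives
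$$\sum_{H\subset\Lambda}Y_H\ge cn^{d-1}u.$$
For small $\kappa'$, (8) bounds the probability of this by $e^{-cu^d\beta(u)}\le e^{-cN(\epsilon)}$. Together with (9),
$$\Pr(\text{preceding window good, current window not good})\le Ce^{-cN(\epsilon)}.\tag{11}$$

*Recovery.* Call the window *favorable* if $\Lambda$ has an unsplit box and $\Pr(\text{fast}\mid\Omega)\ge\frac12$. This is determined by the $0$-users. By (9), (10) and Markov's inequality, it fails with probability at most $C\epsilon$.

Condition on all $0$-users and on all arrivals before a favorable window. With probability at least $c\delta$, a loyal $(1,A)$-user arrives in an unsplit box of $\Lambda$ during $(u,2u]$, so that box is captured by time $2u$. This event belongs to $\mathcal G$, so the window is still fast with conditional probability at least $\frac12$. In that case all boxes of $\Lambda$ are captured by time $3u<2^du$. Thus a favorable window is good with conditional probability at least $c\delta$.

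**Step 5: conclusion.** Consider the $J=\lceil1/(\delta\epsilon)\rceil$ windows before the current one. By Markov's inequality, at least half are favorable, except with probability $C\epsilon$. So the probability that none is good is at most
$$C\epsilon+(1-c\delta)^{J/2}\le C\epsilon.$$
By (11), the last of them is good except with probability $C\epsilon+CJe^{-cN(\epsilon)}$. This is at most $C\epsilon$ when $\alpha$ is at most a small enough multiple of $N(\epsilon)$.

By (9) and (10), with probability at least $1-C\epsilon$ some box is therefore captured at time $u$ and the current window is fast. The box $H_0=[0,1]^d$ is then captured by time $2u$.

Let $V$ be the unoccupied volume of $H_0$ at time $3u$. On the event just described, $V\le\frac12$. Moreover, by (6), $V>v$ implies $W_{H_0}(v)\ge cuv^{1-1/d}$. By (5), the latter has probability at most $C/(uv)^2$. Translation and scale invariance now give
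$$\varphi_\alpha(\epsilon)\le\mathbf EV\le C\epsilon+\int_0^{1/2}\min\Big\{1,\frac C{(uv)^2}\Big\}\,dv\le C\epsilon+\frac Cu\le C\epsilon.\qquad∎$$

#### A.2.5 Proof of Theorem 3.3

We have $\varphi_\alpha(\epsilon)\le C\epsilon/\epsilon_*$ for all $\epsilon$. For $\epsilon\ge c\epsilon_*$ this is trivial, and for smaller $\epsilon$ it follows from Theorem 3.2(ii) and (iii). By Theorem 3.1,
$$\lim_t\mathcal R_t^k\le C\,\mathbf E\epsilon(X)/\epsilon_*.$$
By (1), $\lim_t\mathcal R_t^1\ge\mathbf E\epsilon(X)$. This proves the upper bound.

For the lower bound, let $C$ be the constant in Theorem 3.2(i). If $C\epsilon_*\le\frac14$, take any density and the constant noise level $\epsilon=C\epsilon_*$. Then $\lim_t\mathcal R_t^k\ge c/2$, while $\lim_t\mathcal R_t^1\le2C\epsilon_*$. If $C\epsilon_*>\frac14$, then $1/\epsilon_*$ is bounded, and the noise level $\frac12$ gives ratio $1$. ∎

#### A.2.6 Proof of Theorem 3.4

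Fix $\zeta\in(0,\frac14)$ and a point $x$ as in Lemma A.1 with $\epsilon(x)>0$. Choose $R$ as in Proposition A.4, which applies because $\alpha=\infty$. The proposition holds for every choice of outside data, so we may condition on those data. By Lemma A.1, the upper limit of the probability that all predictors agree at $x$ in round $n$ is at most $4\zeta$. Hence this probability tends to $0$.

The point $x_t$ is independent of the past, so bounded convergence gives the first claim. When the predictors disagree, between $1$ and $k-1$ of them are wrong, whatever the label, and the user picks a correct one. This gives the remaining claims. ∎
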